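# On Converting Monotone Variational Inequalities into Monotone Equations by Coordinate-Free Formulas

Claude

*Autonomous unpublished manuscript*

**Abstract**

In this paper, we study when a monotone variational inequality can be rewritten as a monotone equation. We allow all deterministic formulas built from a bounded number of function evaluations and projections, linear combinations, and arbitrary functions of inner products. Our lower bounds assume that the dimension is large compared with the numbers of calls and of stored vectors. We show that no such formula turns every Lipschitz monotone variational inequality into a continuous monotone equation with the same zeros as the fixed point map or the normal map. For strongly monotone problems with condition number $\kappa$, the best condition number of such an equation that uses $k$ evaluations has order $1+\kappa^2/k$. With twice as many unknowns, one evaluation gives $O(\kappa)$. We also show that a contraction which uses $k$ evaluations, and whose fixed point yields the zero of a strongly monotone function, has worst-case factor at least $(1-\kappa^{-2})^{k/2}$. Zarantonello's iteration attains this bound.

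## 1. Introduction

We consider the variational inequality of finding $x\in C$ such that
$$\langle F(x),y-x\rangle\ge0,\qquad\forall y\in C.\tag{1.1}$$
Here $C\subseteq\mathbb R^n$ is closed and convex, and $F:\mathbb R^n\to\mathbb R^n$ satisfies
$$\langle F(x)-F(y),x-y\rangle\ge\mu\|x-y\|^2,\qquad\|F(x)-F(y)\|\le L\|x-y\|\tag{1.2}$$
with $0\le\mu<L$. We denote by $\mathcal P(\mu,L)$ the class of solvable problems of this kind. When $\mu>0$, we put $\kappa=L/\mu$.

For $C=\mathbb R^n$, problem (1.1) is a monotone equation. Such equations can be solved by the Newton projection method of Solodov and Svaiter [15], the limited memory BFGS method of Zhou and Li [20], and many later methods, see, e.g., [7]. One motivation given in [20] is that some variational inequalities can be converted into monotone equations. The conversion uses the fixed point map or the normal map [11],
$$x-P_C(x-\alpha F(x)),\qquad F(P_C(z))+\alpha^{-1}(z-P_C(z)),\tag{1.3}$$
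where $P_C$ is the projection onto $C$. Zhao and Li [19] proved that these maps are monotone for small $\alpha>0$ if $F$ is cocoercive, or strongly monotone and Lipschitz continuous.

These assumptions exclude basic problems such as bilinear games. Moreover, for strongly monotone problems, the resulting bound on the condition number has order $\kappa^2$. It is natural to look for a better formula. The resolvent always gives a monotone equation, but evaluating it requires the solution of another variational inequality. The steps of Korpelevich [8] and Tseng [17] are explicit, but their convergence proofs only compare an iterate with a solution, whereas monotonicity concerns every pair of points.

The purpose of this paper is to settle the question for the coordinate-free formulas defined in Section 2. In sufficiently large dimension, we prove the following.

* For $\mu=0$, no formula always gives a continuous monotone map with the same zeros as either map in (1.3) (Theorem 3.4).
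* For $\mu>0$, a monotone map with these zeros that uses $k$ evaluations of $F$ has worst-case condition number at least $\kappa^2/(500k)$ (Theorem 3.5). The order $1+\kappa^2/k$ is attained. Both obstructions disappear when the number of unknowns is doubled (Proposition 2.1).
* Additional unknowns do not help if a contraction is required. The classical iteration $x-\mu L^{-2}F(x)$ of Zarantonello [18] has exactly the best contraction factor per evaluation (Theorem 4.1). Related limits on fixed point maps are given in Theorems 4.2 and 4.3.

The closest results known to us concern particular formulas or constant coefficients. Gorbunov, Loizou and Gidel [6] showed that the extragradient operator need not be cocoercive. Ryu [13] and Malitsky and Tam [9] determined how many unknowns a resolvent splitting needs when it has constant coefficients and uses each resolvent once. Sanz-Serna and Zygalakis [14] studied contractivity of Runge–Kutta methods for convex gradient systems, and Attia and Koren [1] proved exponential instability of Nesterov's method.

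Our proofs borrow the resisting oracle of [10], and the idea of testing a method with independent Jacobians at its stages, which comes from Runge–Kutta theory [3]. The main new tool is Lemma 3.2. It makes this test available when the coefficients depend on the data in an arbitrary way.

In Section 2, we describe the formulas and give two constructions. In Section 3, we prove the lower bounds for monotone maps. In Section 4, we treat fixed point maps.

## 2. Algorithm

In this section, we first say what is meant by a formula.

**Algorithm 1 (coordinate-free procedure).**

**Step 0:** Put the input vectors $w_1,\dots,w_m\in\mathbb R^n$ in a list.

**Step 1:** Compute the Gram matrix of the list. As a function of this matrix, select Step 2 or Step 3 and make all the choices required there.

**Step 2:** Form a linear combination $y$ of the list. Append either $F(y)$ or $P_C(y)$ to the list. Go to Step 1.

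**Step 3:** Output a prescribed number of linear combinations of the list, and stop.

The procedure has *type* $(k,\ell)$, where $k\ge1$, if every run uses at most $k$ evaluations of $F$ and at most $\ell$ projections.

**Remarks.**

(i) The rules in Step 1 may depend on $n,\mu,L$. They need not be continuous or measurable. Thus Algorithm 1 covers (1.3), extragradient steps, hyperplane projections, the L-BFGS recursion with a scalar initial matrix, line searches with a bounded number of trials, and their compositions.

(ii) Suppose that a subspace contains the inputs and is mapped into itself by $F$ and $P_C$. Then the run stays in this subspace and depends only on the restrictions of $F$ and $P_C$ to it.

Let a procedure with one input and one output compute a map $G$. We call it a *reformulation* on $\mathcal P(\mu,L)$ if there is $\theta\in\mathbb R$ such that, for every problem in the class,
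$$G^{-1}(0)=\{x-\theta F(x): x\text{ solves (1.1)}\}.\tag{2.1}$$
The maps in (1.3) have $\theta=0$ and $\theta=\alpha$, respectively.

We compare our lower bounds with two constructions. For $\mu=0$, the second one is the primal-dual map of the augmented Lagrangian, whose monotonicity is known from convex optimization [4, 12].

**Proposition 2.1.** *(a) Let $\mu>0$ and $T(x)=P_C(x-\mu L^{-2}F(x))$. Then $I-T^k$ is a reformulation of type $(k,k)$. It is $\Lambda$-Lipschitz and $\gamma$-strongly monotone with $\Lambda/\gamma\le1+4\kappa^2/k$.*

*(b) Let $\mu\ge0$. For $x,y\in\mathbb R^n$, put*
$$s=L^{-1}F(x)+y,\qquad q=x-P_C(x+y),\qquad G(x,y)=\big(s+q,\ \mu L^{-1}s-q\big).$$
*Then $G$ is $4$-Lipschitz and monotone with modulus $\mu/(2L)$. Its zeros are the pairs $(x,-L^{-1}F(x))$ in which $x$ solves (1.1).*

*Proof.* We may take $L=1$.

(a) The map $T^k$ is a contraction with factor $\rho=(1-\mu^2)^{k/2}$, and its fixed point is the solution. Take $\Lambda=1+\rho$ and $\gamma=1-\rho$, and use $\rho^{-1}-1\ge k\mu^2/2$.

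(b) We have $G=0$ if and only if $s=q=0$, which gives the zeros. Let $\Delta$ denote differences between two points. The projection inequality gives $\langle\Delta x-\Delta q,\Delta y+\Delta q\rangle\ge0$. Hence
$$\langle\Delta G,(\Delta x,\Delta y)\rangle\ge\langle\Delta F,\Delta x\rangle+\mu\langle\Delta F+\Delta y,\Delta y\rangle\ge\tfrac\mu2\big(\|\Delta x\|^2+\|\Delta y\|^2\big).$$
Since $2q=x-y-(2P_C-I)(x+y)$, the map $q$ is $1$-Lipschitz. The map $s$ is $\sqrt2$-Lipschitz, so $G$ is $(2+\sqrt2)$-Lipschitz. $\square$

By (b), the convergence theorem of [20] applies, in $\mathbb R^{2n}$, to every solvable Lipschitz monotone variational inequality.

## 3. Monotonicity Property

In all proofs from now on, we scale $F$ so that $L=1$, and we put $\lambda_0=(1+\mu)/2$. A $C^1$ map is called *strict* if, for some $\delta>0$, all its Jacobians $J$ satisfy $\langle Jy,y\rangle\ge(\mu+\delta)\|y\|^2$ and $\|J\|\le1-\delta$.

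We first construct an adversary on a Euclidean space $V$ that contains orthonormal vectors $u_1,\dots,u_m$. Its *state* consists of

* a strict map $F_1:V\to V$ with $F_1(0)=0$;
* records $(y_i,b_i)$, where the $y_i$ are distinct and nonzero and $b_i=F_1(y_i)$;
* records $(p_j,d_j)$, $j\ge1$, together with the point $p_0=0$.

We require that
$$\text{all the vectors }u_i,\ b_i,\ p_j\ (j\ge1)\text{ together are linearly independent},\tag{3.1}$$
$$\langle d_j,p_i-p_j\rangle<0\qquad(j\ge1,\ i\ge0,\ i\ne j).\tag{3.2}$$
Put $C_1=\operatorname{conv}\{p_j:j\ge0\}$. Initially, $F_1=\lambda_0I$ and there are no records.

An evaluation at $0$ or at $y_i$ is answered by $0$ or $b_i$. A projection of $z\in C_1$ is answered by $z$, and a projection of $p_j+sd_j$ with $s>0$ by $p_j$. Any other evaluation at $y$ creates a record $(y,b)$ and is answered by $b$. Any other projection of $z$ creates a record $(p,z-p)$ and is answered by $p$.

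**Lemma 3.1.** *If the vectors in (3.1) do not span $V$, then the new record can be chosen, after a possible change of $F_1$, so that we again have a state. Every answer is correct for the pair $(F_1,C_1)$ of every later state.*

*Proof.* For an evaluation at $y$, add to $F_1$ a small smooth bump, supported away from $0$ and the $y_i$, that puts $F_1(y)$ outside the span of the vectors in (3.1).

For a projection of $z$, consider the following convex inequalities in $p$:
$$\langle d_j,p-p_j\rangle<0\quad(j\ge1),\qquad\langle z-p,p_i-p\rangle<0\quad(i\ge0).\tag{3.3}$$
Suppose that they have no solution. By the theorem of the alternative [5], some combination $\Phi$ of the left-hand sides, with weights $\alpha_j,\beta_i\ge0$ not all zero, is nonnegative on $V$. If $\beta=0$, then $\Phi(0)<0$ by (3.2). So we may assume that $\sum\beta_i=1$. With $\bar p=\sum\beta_ip_i$, we have
$$\Phi(p)=\sum_j\alpha_j\langle d_j,p-p_j\rangle+\langle z-p,\bar p-p\rangle .$$
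By (3.2), $\Phi(\bar p)\le0$. Thus $\bar p$ minimizes $\Phi$, and $\alpha_j>0$ is possible only if $\beta_j=1$. The equation $\nabla\Phi(\bar p)=0$ reads $z=\bar p+\sum\alpha_jd_j$. Hence $z\in C_1$ or $z=p_j+\alpha_jd_j$ for some $j$, and both cases were excluded.

The solution set of (3.3) is therefore nonempty and open. We choose $p$ in it outside the span of the vectors in (3.1). The last assertion follows from (3.2), because $C_1$ only grows and recorded values of $F_1$ never change. $\square$

Now let $\mathbb R^n=H\oplus V\oplus E$ be an orthogonal decomposition. On $H$, fix a *base problem* in $\mathcal P(\mu,1)$ with function $F_0(y)=My+f$ and feasible set $\ker N$, where $N$ is an orthogonal projector. Each state defines the problem
$$F=F_0\oplus F_1\oplus\lambda_0I,\qquad C=\ker N\times C_1\times\{0\}.\tag{3.4}$$
Its solutions are those of the base problem. By Remark (ii), a run with inputs in $H$ stays in $H$ and does not depend on the state.

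For $w\in H^m$ and $\tau>0$, we run the procedure at $w+\tau u=(w_i+\tau u_i)_{i\le m}$ and let the adversary supply the $V$-parts of the answers. This is possible if $\dim V$ is at least $m$ plus the total number of calls. The result is a true run on the problem (3.4) of the final state.

We shall replace this run by a polynomial. A *scheme* consists of finitely many ordered *gates*, each marked $F$ or $P$, and an expression
$$g(X)=\sum_S g_S\otimes X_S,\qquad g_S\in\mathbb R^{m\times m}.$$
Here $S$ runs over the sets of gates, and $X_S$ is the product of the matrices $X_i$, $i\in S$, with later gates on the left. A tuple $X$ is *admissible* if it assigns to each $F$-gate a matrix $J_i$ satisfying (1.2), and to each $P$-gate an orthogonal projector $N_i$. We write $g(M,N)$ for the value when all $J_i=M$ and all $N_i=N$.

**Lemma 3.2.** *Run a procedure of type $(k,\ell)$ with $m$ inputs and $m$ outputs at $w+\tau u$, starting from any state. There is a scheme $g$, with at most $k$ $F$-gates and $\ell$ $P$-gates, that has the following properties.*

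*(a) The $H$-part of the output lies in $g(M,N)w+\mathcal K_k^m$. Here $\mathcal K_j$ is spanned by the vectors $Wf$, where $W$ is a product of factors $M$ and $N$ with fewer than $j$ factors $M$.*

*(b) If the computed map is monotone for every problem in $\mathcal P(\mu,1)$, then $g(X)$ is monotone for every admissible tuple $X$ on $E$. If the computed map is always $\Lambda$-Lipschitz, then $\|g(X)\|\le\Lambda$ for these tuples.*

*Proof.* The gates are the calls that are answered from a record not used earlier in this run. Call the vectors $\tau u_i$ and the $V$-parts of the answers of the gates *basic*. They are linearly independent by (3.1). By induction, the $V$-part of each vector in the list is a combination of the basic vectors obtained so far. Indeed, the $V$-part of a call that is not a gate has one of the following forms:

1. an evaluation at $0$ or at the argument of an earlier $F$-gate;
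2. a projection of a convex combination of $0$ and the answers of earlier $P$-gates;
3. a projection of $p_j+s(z_j-p_j)$, $s>0$, where an earlier $P$-gate has argument $z_j$ and answer $p_j$.

In case 2, (3.1) prevents a point $p_j$ that is not yet basic from having a positive weight.

Take a tuple $X$ on some space and vectors $\omega_1,\dots,\omega_m$ in that space. Define a linear map $K$ on the basic vectors recursively by
$$K(\tau u_i)=\omega_i,\qquad Kb_i=J_iKy_i,\qquad Kp_j=(I-N_j)Kz_j .$$
Extend it by zero on their orthogonal complement in $V$. Expanding the recursion, we see that $K$ maps the $V$-part of the output to $g(X)\omega$, for a scheme $g$ that does not depend on $X$ or $\omega$.

(a) Take $J_i=M$, $N_j=N$ and $\omega=w$. In cases 1–3, as at the gates, $K$ maps the answer to $M$ or $I-N$ times the image of the argument. It follows by induction that, after $j$ evaluations, every vector $y$ in the list satisfies $y_H-Ky_V\in\mathcal K_j$. This proves (a).

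(b) Let $X$ be admissible on $E$ and let $\omega\in E^m$. By continuity, we may assume that the $J_i$ are strict. For small $\varepsilon>0$, put
$$S_\varepsilon=(I-\varepsilon^2K^TK)^{1/2},\qquad U_\pm y=(S_\varepsilon y,\ \pm\varepsilon Ky).$$
Both $U_+$ and $U_-$ are isometries from $V$ into $V\oplus E$. We construct one problem that is consistent with both images of the run.

Let $\tilde C$ be the convex hull of $0$ and the points $U_\pm p_j$, where $j$ runs over the $P$-gates. We claim that $P_{\tilde C}(U_+z_j)=U_+p_j$. It suffices to check that $\langle U_+(z_j-p_j),c-U_+p_j\rangle\le0$ at each generating point $c$. For $c=0$ and $c=U_\pm p_i$ with $i\ne j$, this follows from (3.2) when $\varepsilon$ is small. For $c=U_-p_j$, the inner product is
$$-2\varepsilon^2\langle N_jKz_j,(I-N_j)Kz_j\rangle=0 .$$
In the same way, $P_{\tilde C}(U_-z_j)=U_-p_j$.

Since $\int_0^1dr/r=\infty$, for every $\delta>0$ there is a smooth $\chi:[0,\infty)\to[0,1]$, equal to $1$ near $0$, with arbitrarily small support and $|r\chi'(r)|\le\delta$. For $(y,\eta)\in V\oplus E$, define
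$$\tilde F(y,\eta)=\Big(S_\varepsilon F_1(S_\varepsilon^{-1}y),\ \ \lambda_0\eta+\sum_i\chi\big(\|(y-y_i,\eta)\|\big)(J_i-\lambda_0I)\eta\Big).$$
The sum runs over the $F$-gates, and we choose $\chi$ so that its terms have disjoint supports. At every point, the Jacobian of $\tilde F$ is within $2\delta$ of a matrix
$$\operatorname{diag}\big(S_\varepsilon F_1'S_\varepsilon^{-1},\ (1-\chi)\lambda_0I+\chi J_i\big).$$
We first fix a small $\delta$ and the function $\chi$, and then take $\varepsilon$ small. Then $\tilde F$ is strict, $\tilde F(0)=0$, and $\tilde F(U_\pm y_i)=U_\pm b_i$.

The problem $(F_0\oplus\tilde F,\ \ker N\times\tilde C)$ belongs to $\mathcal P(\mu,1)$. Run the procedure on it at the two inputs $w+U_\pm\tau u$. By induction, the two lists consist of the vectors $y_H+U_\pm y_V$, where $y$ runs through the original list. Indeed, these lists have the original Gram matrices, so all choices in Step 1 are unchanged. The answers at the gates were checked above, and those in cases 1–3 follow from them.

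The two inputs differ by $2\varepsilon\omega$, and the two outputs differ by $2\varepsilon g(X)\omega$. This proves (b). $\square$

By taking direct sums, (b) also holds on spaces of smaller dimension than $E$. In particular, the bound $\|g\|\le\Lambda$ at the scalars $J_i\in\{\mu,1\}$, $N_i\in\{0,1\}$ bounds all the coefficients $g_S$. Hence a sequence of such schemes has a subsequence with a fixed pattern of gates and convergent coefficients. The limit again satisfies the conclusions of (b).

Next let $m=1$. We change variables to $X_i=J_i-\mu I$ at the $F$-gates and keep $X_i=N_i$ at the $P$-gates. Grouping the terms by their first gate, we write
$$g=aI+\sum_ih_iX_i,\qquad a=g(\mu,0),\tag{3.5}$$
where $h_i$ is a polynomial in the $X_j$ with $j>i$. For an $F$-gate $i$, let $c_i$ be the constant term of $h_i$, and let $\delta_i$ be the supremum of $\|h_i-c_iI\|$ over the admissible tuples on $\mathbb R^4$. Put $c=\sum c_i$.

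**Lemma 3.3.** *Let $\mu\le1/2$, and let $g$ have at most $k$ $F$-gates. Suppose that $g$ is monotone and $\|g\|\le\Lambda$ at all admissible tuples on $\mathbb R^{4k+1}$. Then*
$$\sum_i\delta_i^2\le16\Lambda a.$$

*Proof.* For each $F$-gate $i$, take a copy $E_i$ of $\mathbb R^4$, an admissible tuple $X^{(i)}$ on it, and a unit vector $e_i\in E_i$. Let $v$ be a further unit vector. We define a tuple on the orthogonal sum $\mathbb Rv\oplus\bigoplus E_i$ as follows.

On $E_i$, let $X_j=0$ for $j<i$ and $X_j=X_j^{(i)}$ for $j>i$. On $\mathbb Rv\oplus E_i$, let $X_i=\frac12(e_iv^T-ve_i^T)$. Let all $P$-gates vanish on $v$. This tuple is admissible, and
$$gv=av+\tfrac12\sum_ih_i(X^{(i)})e_i,\qquad g^Tv=av-\tfrac12\sum_ic_ie_i .$$
The second formula holds because transposition reverses the order of the gates, and the gates before $i$ vanish on $E_i$.

The matrix $\Sigma=g+g^T$ satisfies $0\preceq\Sigma\preceq2\Lambda I$. Therefore
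$$\tfrac14\sum_i\|(h_i(X^{(i)})-c_iI)e_i\|^2\le\|\Sigma v\|^2\le2\Lambda\langle\Sigma v,v\rangle=4\Lambda a .$$
Taking the supremum for each $i$ completes the proof. $\square$

Now we establish the impossibility theorem.

**Theorem 3.4.** *Let $n\ge6k+2\ell+5$. There is no reformulation of type $(k,\ell)$ on $\mathcal P(0,L)$ whose map $G$ is continuous and monotone for every problem in the class.*

*Proof.* Suppose that there is one. Let $H$ have the orthonormal basis $v,v',e$. Take the base problem
$$Mv=\tfrac12v',\qquad Mv'=-\tfrac12v,\qquad Me=\tfrac12e,\qquad f=0,\qquad N=v'v'^T .$$
Its solution set is $\mathbb Rv$. Let $\dim E=4k+1$, so that $V$ has room for two runs.

For every problem (3.4), the zeros of $G$ form the line $\mathbb Rw$, where $w=v-\frac\theta2v'$. Since $\langle G(x),x-sw\rangle\ge0$ for all real $s$, we have $\langle G(x),w\rangle=0$. Monotonicity then gives $\langle G(x+w)-G(y),x-y\rangle\ge0$ for all $x,y$. Letting $y$ tend to $x$ from any direction, we obtain
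$$G(x+w)=G(x).\tag{3.6}$$

Run the procedure at $w+e+u$, and let $G^1$ be the output. Then continue from the resulting state with a run at $w+e+\tau u$, where $0<\tau<1$. Let $G^2$ be its output and $g$ its scheme. Both outputs are values of $G$ for the final problem, and $G^1$ does not depend on $\tau$. By (3.6) and Remark (ii),
$$G^2=G(e+\tau u)\in\mathbb Re\oplus V .$$
By Lemma 3.2(a), the $H$-part of $G^2$ is $g(M,N)(w+e)$. Since $M$ and $N$ preserve $\mathbb Re$ and $\operatorname{span}\{v,v'\}$, it follows that
$$g(M,N)w=0.\tag{3.7}$$

Consider $\langle gw,w\rangle$ at the tuples $J_i=s_iM$, $N_j=N$ on $\operatorname{span}\{v,v'\}$, where $s_i\in[-2,2]$. This function is nonnegative and affine in each $s_i$. By (3.7), it vanishes at the interior point $(1,\dots,1)$. Varying one coordinate at a time, we see that it vanishes identically. At $s=0$, this gives
$$g(0,0)+\tfrac14\theta^2g(0,1)=0 .$$
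Both terms are nonnegative, so $a=g(0,0)=0$.

The polynomial $g$ is bounded on the admissible tuples, so Lemma 3.3 applies and gives $\delta_i=0$ for all $i$. By (3.5),
$$g(M,N)y=cMy\qquad(y\in\ker N).\tag{3.8}$$
If $\theta\ne0$, then also $g(0,1)=0$. The same argument, with $I-N_j$ in place of $N_j$, then shows that $g(M,N)v'$ is a multiple of $Mv'=-\frac12v$. For every $\theta$, the $v'$-component of (3.7) is therefore $c/2=0$. By (3.8), $g(M,N)e=0$. Thus $G^2\in V$.

By Remark (ii), $G(e/2)=\varphi e$, where $\varphi$ does not depend on $\tau$. Since $G(0)=0$ and $e/2$ is not a zero, we have $\varphi>0$. Monotonicity, applied to $w+e+\tau u$ and each of the points $e/2$ and $w+e+u$, gives
$$\varphi/2\le\tau\langle G^2,u\rangle\le\tau\langle G^1,u\rangle .$$
Letting $\tau\to0$, we get a contradiction. $\square$

**Remark.** In an infinite-dimensional Hilbert space, Theorem 3.4 holds for every procedure that stops on each input and each problem, with no bound on the number of calls. To see this, take $V$ and $E$ infinite-dimensional, and choose the bumps in Lemma 3.1 with a small sum of $C^1$ norms. An endless run against the adversary would be a true run for the limit of the maps $F_1$ and the closed convex hull of the $p_j$. So both runs stop, and the proof applies unchanged.

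The next theorem gives the cost of a reformulation when $\mu>0$. Its error bound is weaker than $\gamma$-strong monotonicity of $G$.

**Theorem 3.5.** *Let $\mu>0$ and $n\ge2(k+4)^2+\ell$. Consider a reformulation of type $(k,\ell)$ on $\mathcal P(\mu,L)$. Suppose that there are $\Lambda,\gamma>0$ such that, for every problem in the class, $G$ is monotone and $\Lambda$-Lipschitz and satisfies $\|G(w)\|\ge\gamma\|w-w^*\|$, where $w^*$ is its zero. Then*
$$\frac\Lambda\gamma\ge\max\Big\{1,\ \frac{\kappa^2}{500k}\Big\}.$$

*Proof.* Clearly $\Lambda\ge\gamma$, so we may assume that $16k\mu^2\le1$. On $\mathbb R^2$, with basis $v,v'$, put
$$X(t,s)=\begin{pmatrix}t&-s\\s&0\end{pmatrix},\qquad M_{t,s}=\mu I+X(t,s),\qquad N=\begin{pmatrix}0&0\\0&1\end{pmatrix}.$$
We first find a scheme that satisfies the assumptions of Lemma 3.3 and
$$a\ge\gamma,\qquad g(M_{-\mu,s},N)(v-\theta sv')=0\quad(s\in\mathbb R).\tag{3.9}$$

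Let $\Gamma\subset[0,1/4]$ have $k+2$ elements. Let $H=\mathbb Re\oplus W$, where $W$ has one block $\mathbb R^2$ for each $(t,s)\in\Gamma^2$, and let $\dim E=4k+1$. On $\mathbb Re$, the base function is $\mu y$ and there is no constraint. On the block $(t,s)$, it is $M_{t,s}y-(\mu+t)v$ and the feasible set is $\mathbb Rv$. The solution on this block is $v$. Hence $w^*\in W$ has the blocks $v-\theta sv'$.

For $\delta>0$, consider the map that sends $y\in W$ to the $W$-part of $G(w^*+\delta e+y)$. It is continuous and monotone. Since $G(w^*+y)\in W$, its norm is at least $\gamma\|y\|-\Lambda\delta$. A continuous monotone map whose norm tends to infinity with $\|y\|$ is onto [2, Chapter 21]. So this map has a zero $y_\delta=O(\delta)$. At $w_\delta=w^*+\delta e+y_\delta$, the value of $G$ is a multiple of $e$ with norm at least $\gamma\delta$.

Apply Lemma 3.2 at $w_\delta+\delta^2u$. The output is within $\Lambda\delta^2$ of $G(w_\delta)$. Its $e$-component is $a\delta$, and $a\ge0$, so $a\ge\gamma-\Lambda\delta$. Its components in $W$, together with $\|g\|\le\Lambda$, give
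$$g(M_{t,s},N)(v-\theta sv')+(\mu+t)\pi(t,s)=O(\delta)\qquad\text{on }\Gamma^2 .$$
Here the second term comes from $\mathcal K_k$, so $\pi$ is a vector polynomial of degree less than $k$. The left-hand side has degree at most $k+1$. By interpolation, it is $O(\delta)$ at every fixed $(t,s)$. We put $t=-\mu$ and take a limit of the schemes as $\delta\to0$. This proves (3.9).

We now estimate $a$. Put $J_i=M_{t_i,s_i}$ and $N_j=N$. The entries of $g$ become polynomials in the $t_i,s_i$. Define $r_1,r_2,r_3$ by
$$g_{11}=a+\sum c_it_i+r_1,\qquad g_{21}=\sum c_is_i+r_2,\qquad g_{12}=-\sum c_is_i+r_3 .$$
Choose $t_i=\pm\mathrm i/4$ and $s_i=\pm1/4$ with independent uniform signs. The resulting tuples on $\mathbb C^2=\mathbb R^4$ are admissible. By (3.5),
$$(r_1,r_2)^T=\sum_i(h_i-c_iI)X_iv,$$
where the sum runs over the $F$-gates. Its terms are orthogonal in mean square, because $X_i$ has mean zero and $h_i$ depends only on later gates. Also $\|X_iv\|^2=1/8$. Lemma 3.3 therefore gives
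$$\mathbb E|r_j|^2\le2\Lambda a\tag{3.10}$$
for $j=1,2$. The scheme with the order of the gates reversed has the same $a$ and $c_i$, and its value at the adjoint tuple is $g^*$. Applying Lemma 3.3 to it gives (3.10) for $j=3$.

Each $r_j$ is a combination of monomials $t^Ts^S$, where $T$ and $S$ are disjoint sets of $F$-gates. These monomials are orthogonal and have mean square $16^{-|T|-|S|}$. Now set all $t_i=-\mu$ and all $s_i=s$, and put $\varepsilon=\sqrt{k\Lambda a}$. We have
$$(1+16\mu^2)^k\le3,\qquad(1+16\mu^2)^k-1\le32k\mu^2 .$$
By (3.10) and the Cauchy–Schwarz inequality,

* the coefficient of $s$ in $r_j$ has modulus at most $(2\Lambda a\cdot16k\cdot3)^{1/2}\le10\varepsilon$;
* the terms with $T\ne\emptyset$ contribute at most $8\mu\varepsilon\cdot4^d\binom kd^{1/2}$ in modulus to the coefficient of $s^d$.

Conjugation by $\operatorname{diag}(1,-1)$ shows that the diagonal entries of $g$ are even in $s$ and the other entries are odd. Write
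$$g_{11}=a_0-Ds^2+\cdots,\quad g_{21}=As+\cdots,\quad g_{12}=-Bs+\cdots,\quad g_{22}=a'+\cdots .$$
Here $a'=g(\mu,1)\in[0,\Lambda]$. From (3.9) we get $a_0=0$, $D=\theta B$ and $A=\theta a'$. In particular,
$$AB=a'D.\tag{3.11}$$
Since $r_1$ has no constant term, $a_0=0$ gives $|a-\mu c|\le8\mu\varepsilon$. Hence
$$\min\{A,B\}\ge c-10\varepsilon\ge a/\mu-18\varepsilon.\tag{3.12}$$

To bound $D$, let $-D_0$ be the sum of the coefficients of the monomials $s_is_j$, $i<j$, in $g_{11}$. Let $\psi(\sigma)$ be the value of $g_{11}$ at $t_i=0$, $s_i=\sigma_i/4$, where $\sigma_i=\pm1$ are independent uniform signs. Then $\psi\ge0$ and $\mathbb E\psi=a$. Thus
$$0\le\mathbb E\Big[\psi(\sigma)\Big(\sum_i\sigma_i\Big)^2\Big]\le ka-D_0/8 .$$
Adding the terms with $T\ne\emptyset$, we obtain
$$D\le8ka+91k\mu\varepsilon.\tag{3.13}$$

Suppose that $a>22\mu\varepsilon$. Then (3.12) gives $AB>16\varepsilon^2$, while (3.13) gives $a'D\le13k\Lambda a=13\varepsilon^2$. This contradicts (3.11). Hence $a\le22\mu\sqrt{k\Lambda a}$, and so $\gamma\le a\le484k\Lambda\mu^2$. $\square$

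By Theorem 3.5 and Proposition 2.1(a), the best ratio $\Lambda/\gamma$ for reformulations of type $(k,k)$ has order $1+\kappa^2/k$. Under the assumptions of the theorem, the product of this ratio and the number of evaluations is always at least $\kappa^2/500$. In this sense, the fixed point map in (1.3) is optimal up to a constant factor.

## 4. Contraction Property

In this section, $C=\mathbb R^n$, so the problem is the monotone equation $F(x)=0$. Some quasi-Newton methods, such as [16], require a nonexpansive fixed point map. We ask whether a procedure can supply such a map $T:(\mathbb R^n)^m\to(\mathbb R^n)^m$, with the Euclidean norm. The $m$ blocks may hold earlier iterates or secant pairs, as in a limited memory method. No projections are used, so Lemma 3.2 applies with $N=0$ and without $P$-gates.

We need one estimate. Let $\nu=\sqrt{1-\mu^2}$. Suppose that $\varphi(J_1,\dots,J_k)$ is affine in each variable, and that $|\varphi|\le\Lambda$ at the points $J_i=\mu+\mathrm i\nu\sigma_i$, $\sigma_i=\pm1$. These points are admissible on $\mathbb C=\mathbb R^2$. Write $\varphi=\sum_S\hat\varphi_S\sigma^S$. Then $\sum|\hat\varphi_S|^2\le\Lambda^2$, and the Cauchy–Schwarz inequality gives
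$$|\varphi(\mu+z,\dots,\mu+z)|\le\Lambda\big(1+|z|^2/\nu^2\big)^{k/2},\qquad z\in\mathbb C.\tag{4.1}$$

**Theorem 4.1.** *Let $\mu>0$ and $n\ge(m+1)(k+1)+k'+2$. Let $T$ be computed by a procedure of type $(k,0)$. Suppose that, for every $F$ satisfying (1.2), $T$ is a contraction with factor $\rho$, and a second procedure, with at most $k'$ evaluations, maps its fixed point to the zero of $F$. Then*
$$\rho\ge(1-\kappa^{-2})^{k/2}.$$
*The bound is attained by $(I-\mu L^{-2}F)^k$.*

*Proof.* Let $\dim H=mk+k'+1$ and $\dim E=2$. Let $M$ be diagonal with distinct entries in $[\mu,1]$, and let $f=-M\mathbf 1$, where $\mathbf 1=(1,\dots,1)^T$. The zero is $\mathbf 1$, and
$$\mathcal K_j=\operatorname{span}\{M\mathbf 1,\dots,M^j\mathbf 1\}.$$
Since $T$ preserves $H^m$, its fixed point $w$ lies in $H^m$ and does not depend on the state.

Apply Lemma 3.2 at $w+\tau u$ and let $\tau\to0$. The limit scheme satisfies $\|g\|\le\rho$ and $w-g(M)w\in\mathcal K_k^m$. Put $\Delta(\lambda)=\det(I-g(\lambda))$. Multiplying by the adjugate, we obtain $\Delta(M)w_i\in\mathcal K_{mk}$ for all $i$.

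The run of the second procedure gives polynomials $q_i$ of degree at most $k'$ such that
$$\mathbf 1\in\sum_iq_i(M)w_i+\mathcal K_{k'} .$$
Hence $\Delta(M)\mathbf 1\in\mathcal K_{mk+k'}$. The vectors $M^j\mathbf 1$, $0\le j\le mk+k'$, are linearly independent, so $\Delta(0)=0$.

Choose a unit vector $\omega\in\mathbb R^m$ with $g(0)\omega=\omega$. Applying (4.1) to $\varphi=\omega^Tg\,\omega$ at $z=-\mu$, we get $1\le\rho\nu^{-k}$. The last assertion follows directly from (1.2). $\square$

For $\mu=0$, even nonexpansiveness is impossible. We write $\omega\otimes x=(\omega_1x,\dots,\omega_mx)$.

**Theorem 4.2.** *Let $n\ge m+k+4$ and $0\ne\omega\in\mathbb R^m$. No procedure of type $(k,0)$ computes, for every monotone $L$-Lipschitz $F$ that has a zero, a nonexpansive map $T$ with fixed point set $\{\omega\otimes x:F(x)=0\}$.*

*Proof.* Suppose that one does. Take $H=\operatorname{span}\{v,e\}$, $Mv=0$, $Me=e/2$, $f=0$ and $\dim E=2$. The monotone map $I-T$ vanishes on the line through $\omega\otimes v$. As in the proof of Theorem 3.4, its values are orthogonal to this line.

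Apply Lemma 3.2 at $w+\tau u$, where $w=\omega\otimes(v+e)$. The orthogonality gives $\omega^Tg(0)\omega=\|\omega\|^2$. Since $\|g(0)\|\le1$, we have $g(0)\omega=\omega$. Averaging over $J_i=\pm\mathrm i$, we obtain
$$\sum_S\|g_S\omega\|^2=\mathbb E\|g(J)\omega\|^2\le\|\omega\|^2 .$$
Hence $g_S\omega=0$ for all $S\ne\emptyset$, and the $H$-part of $T(w+\tau u)$ is $w$. The value $T(w)\in H^m$ does not depend on the state. Letting $\tau\to0$, we get $T(w)=w$. This is a contradiction, since $F(v+e)\ne0$. $\square$

Projection methods such as [15, 20] avoid these limits because they only decrease the distance to the solution. The last theorem shows that a procedure which does so quickly must be very sensitive to its starting point.

**Theorem 4.3.** *Let $\mu>0$, $k\ge\kappa$, $m=1$ and $n\ge4k+6$. Let $T$ be computed by a procedure of type $(k,0)$. Suppose that there is $\Lambda\ge1$ such that, for every $F$ satisfying (1.2), $T$ is $\Lambda$-Lipschitz and $\|T(x)-x^*\|\le\frac12\|x-x^*\|$ for all $x$, where $F(x^*)=0$. Then*
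$$\Lambda\ge\tfrac12\exp\Big(\frac{\kappa^2-1}{7k}\Big).$$

*Proof.* Put $\beta=\ln(2\Lambda)$ and $r=4\mu\beta>\mu$. If $r>\nu$, then $\beta>\frac14\sqrt{\kappa^2-1}$, and the claim follows from $k\ge\kappa$. So let $r\le\nu$.

Consider the harmonic measure at $-\mu$ for the half-disc $|z|<r$, $\operatorname{Re}z<0$. The semicircle has measure
$$h=\tfrac4\pi\arctan(\mu/r)\le1/(\pi\beta).$$
Normalize the measure on the diameter to have mass one. Let $\mathrm iy_j$ and $\alpha_j>0$ be the nodes and weights of its Gauss quadrature rule with $k+1$ nodes.

Take $\dim E=2$ and $H=\mathbb R^{k+1}\oplus\mathbb C^{k+1}$. On the first summand, use a base function of the form used in Theorem 4.1. On the second, use $\operatorname{diag}(\mu+\mathrm iy_j)$. Apply Lemma 3.2 at $(\mathbf 1,\delta(\sqrt{\alpha_j})_j)+\delta^2u$, and let $\delta\to0$.

For the limit scheme, the first summand gives $g(M)\mathbf 1-\mathbf 1\in\mathcal K_k$, so $g(0)=1$. The second gives
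$$\sum_j\alpha_j|g(\mu+\mathrm iy_j)|^2\le1/4 .$$
The quadrature is exact here, since the integrand has degree at most $2k$. The function $\ln|g(\mu+z)|$ is subharmonic. Using concavity of the logarithm on the diameter and (4.1) on the semicircle, we obtain
$$0\le-(1-h)\ln2+h\Big(\ln\Lambda+\frac{kr^2}{2\nu^2}\Big).$$
Thus $\pi\ln2\le1+8k\beta/(\kappa^2-1)$. Since $(\pi\ln2-1)/8>1/7$, the claim follows. $\square$

The exponent has the right order for $k\ge16\kappa+2$. Let $L=1$ and $\eta\le1/4$. An extragradient step $x\mapsto x-\eta F(x-\eta F(x))$ multiplies $\|x-x^*\|^2$ by at most $1-\eta\mu$. By (1.2), its squared Lipschitz constant is at most
$$1+2\eta^2(1+\eta)+\eta^2(1+\eta)^2\le1+5\eta^2 .$$
Hence $j\ge8\kappa$ steps with $\eta=2\kappa/j$ halve the error, use $2j$ evaluations, and have Lipschitz constant at most $\exp(10\kappa^2/j)$.

## 5. Conclusions

We have determined the limits of converting variational inequalities into monotone equations by coordinate-free formulas in large dimension. With the zero sets (2.1), no continuous conversion covers all Lipschitz monotone problems. For strongly monotone problems, $k$ evaluations give a best condition number of order $1+\kappa^2/k$. To apply a method such as [20] to general variational inequalities, one should therefore use an enlarged system like that of Proposition 2.1(b). For contractions, enlarging the system gives no gain, and Zarantonello's factor is exact.

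The lower bounds do not cover formulas that use individual coordinates, derivatives of $F$, or special structure of $C$. It remains open whether Theorems 3.4 and 3.5 hold for all deterministic algorithms that access the problem only through $F$ and $P_C$.
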